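# Minimal Samurai Accountant

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines how far efficiency can be refined in the auditing model of Border and Sobel (1987) with a continuum of types. Kattwinkel and Preusser (2025b) describe efficient mechanisms by increasing concave revenue schedules and propose tightness as a refinement. We assume that audit costs are convex and that the lowest type or the principal's funds are positive. Then every efficient schedule is the only optimal efficient schedule for some prior, so none can be discarded. For three standard families of priors with full support, we find exactly which schedules can be discarded. For atomless priors with full support, what remains are the strictly concave, differentiable schedules with slope zero at the top. With linear costs and a continuous positive density, an optimal schedule identifies the density, the audit cost, and the principal's funds. Finally, coming within $\varepsilon$ of the optimum for every prior takes $\exp(\Theta(\varepsilon^{-1/2}))$ mechanisms.

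## 1 Model

**Setup.** We use the model of Kattwinkel and Preusser (2025b), henceforth KP. An agent privately knows a surplus $x\in X=[\underline x,\bar x]$, where $0\le\underline x<\bar x<\infty$. A principal owns funds $\tau\ge0$ and can audit with probability $a$ at a continuous, strictly increasing cost $c(a)$. Throughout, we assume that

$$c\text{ is convex}\qquad\text{and}\qquad \underline x+\tau>0 .$$

Convexity covers the linear costs of Border and Sobel (1987). Section 2.1 shows that neither assumption can be dropped. We write $c'(a\pm)$ for one-sided derivatives, allowing $c'(0+)=0$ and $c'(1-)=\infty$.

**Mechanisms.** The agent hands over an amount $y\le x$ and is audited with probability $a(y)$. If the audit shows $y<x$, the principal takes everything. Otherwise, the agent receives a refund in $[0,y+\tau]$, which may depend on whether an audit took place. A *mechanism* is a rule of this kind under which handing over $x$ is a best response for each type $x$. Its *revenue* $R(x)$ is $x$ minus the expected refund.

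**Incentives and profit.** Call a Borel function $R\colon X\to\mathbb R$ *admissible* if $-\tau\le R\le\mathrm{id}$. For types $y<x$, put $w_0(y,x)=x-y$ and $w_1(y,x)=x+\tau$, and let

$$q^R_0(y,x)=\frac{R(x)-y}{x-y},\qquad q^R_1(y,x)=\frac{R(x)-R(y)}{x+\tau}.$$

The audit probability and the profit associated with $R$ are

$$a_R(y)=\max\Big\{0,\sup_{x>y,\ \theta\in\{0,1\}}q^R_\theta(y,x)\Big\},\qquad \Pi_R(y)=R(y)-c(a_R(y)).$$

A *schedule* is a nondecreasing concave function $\lambda\le\mathrm{id}$ on $X$ with $\lambda(\underline x)=\underline x$. Let $\Lambda$ be the set of schedules. Our proofs use two results of KP, their Lemmata 3 and 5.

- **(F1)** For each admissible $R$, some mechanism has revenue $R$ and audit probability $a_R$.
- **(F2)** If a mechanism has revenue $R$ and audit probability $a$, then $R\le\lambda$ and $a_\lambda\le a$ for some $\lambda\in\Lambda$.

## 2 Completeness and selection

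A mechanism is efficient if one cannot improve on it, type by type, by raising revenue and lowering audit probabilities. KP show that the efficient mechanisms are those with $(R,a)=(\lambda,a_\lambda)$ for some $\lambda\in\Lambda$. A refinement of efficiency therefore amounts to a subset of $\Lambda$. We ask how small this subset can be.

A *prior* is a Borel probability measure $F$ on $X$. Write $J_F(R)=\int\Pi_R\,dF$. A schedule is *optimal* for $F$ if it maximizes $J_F$ on $\Lambda$, and *uniquely optimal* if no other schedule does. By (F1) and (F2), an optimal schedule maximizes expected profit among all mechanisms, and maximizes $J_F$ among all admissible functions.

Optimal schedules exist. Schedules are 1-Lipschitz, so $\Lambda$ is compact in the supremum norm. The map $(\lambda,y)\mapsto a_\lambda(y)$ is lower semicontinuous, being the supremum of the lower semicontinuous functions $\mathbf 1_{\{y<x\}}\max\{0,q^\lambda_\theta(y,x)\}$. Hence $\Pi_\lambda(y)$ is jointly upper semicontinuous.

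**Definition 1 (Completeness).** A set $\mathcal C\subseteq\Lambda$ is *complete* for a family of priors if it contains an optimal schedule for each prior in the family.

**Definition 2 (Selection).** A family of priors *selects* $\mathcal C\subseteq\Lambda$ if every schedule that is optimal for a prior in the family lies in $\mathcal C$, and every schedule in $\mathcal C$ is uniquely optimal for some prior in the family.

If a family selects $\mathcal C$, then a set is complete for that family if and only if it contains $\mathcal C$. Thus $\mathcal C$ is the exact limit of refinement. In this language, KP show that the schedules of tight mechanisms are complete for all priors.

### 2.1 Characterization

For a schedule $\lambda$, let $U=\mathrm{id}-\lambda$ be the agent's rent, and let

$$u=\max\{y:\lambda(y)=y\},\qquad v=\min\{y:\lambda(y)=\lambda(\bar x)\}.$$

Then $u\le v$. Types below $u$ are audited with certainty, and types from $v$ on are never audited. The case $u=v$ is a debt contract.

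Let $\Lambda_{\rm sm}$ be the set of strictly concave schedules that are differentiable on $(\underline x,\bar x)$ and satisfy $\lambda'(\bar x-)=0$.

**Theorem 1.**

1. *The family of all priors selects $\Lambda$.*
2. *The priors with full support select the set of schedules satisfying both of the following:*
   - **(B)** *if $u>\underline x$, then $c'(1-)<\infty$ and $\lambda$ is affine on $[u,u+\eta]\cap X$ for some $\eta>0$;*
   - **(T)** *if $v<\bar x$, then $c'(0+)>0$, and either $v=\underline x$ or $\lambda'(v-)>0$.*
3. *The atomless priors with full support select $\Lambda_{\rm sm}$.*
4. *The priors with an almost everywhere positive density select the set of $\lambda\in\Lambda_{\rm sm}$ such that $\lambda'$ is absolutely continuous and $\lambda''<0$ almost everywhere.*

By claim 1, no criterion that is without loss for all priors, tightness included, removes a single schedule. Claims 2–4 give proper refinements and show that each is best possible. The sets in claims 1, 3, and 4 depend neither on $c$ nor on $\tau$.

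Monotonicity of efficient schedules goes back to Border and Sobel (1987), and weak concavity to Chander and Wilde (1998). Townsend (1979) and Mookherjee and Png (1989) show that random audits can improve on deterministic ones, and our endpoint perturbations are in that spirit.[^1] The main content of Theorem 1 is that the listed conditions exhaust the implications of optimality. In other screening problems, Manelli and Vincent (2007) and Mishra and Patil (2025) give conditions under which an undominated mechanism is optimal for some prior. Here we construct the prior explicitly, within a prescribed family, and obtain uniqueness.

[^1]: Tightness originates in Kattwinkel and Preusser (2025a), who study a richer model in which the agent can also produce evidence. We have not been able to consult its full text, and some of our necessary conditions may have counterparts there.

With linear costs and more regular priors, two different environments never share an optimal schedule.

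**Theorem 2.** *Let $c(a)=ka$, and let $\lambda$ be optimal for a prior whose density $f$ is continuous and positive on $X$. Then $\lambda$ is twice continuously differentiable on $(\underline x,\bar x)$ except at exactly two points $y^\circ<x^\circ$, where $\lambda''$ jumps. Moreover,*

$$\tau=\frac{U(y^\circ)}{\lambda'(x^\circ)}-y^\circ,\qquad k=(x^\circ+\tau)\left(\frac{\lambda''(y^\circ+)}{\lambda''(y^\circ-)}-1\right)=\lim_{x\downarrow\underline x}\frac{U'(x)}{U''(x)},$$

*and $\lambda$ determines $f$.*

The type $y^\circ$ is where, as KP discovered, the principal exhausts the refund after an audit and starts refunding unaudited agents. This switch is thus visible in the revenue schedule alone.

One might hope for a much smaller class if a small loss is tolerated. Let $N(\varepsilon)$ be the least size of a set of mechanisms that contains, for every prior, one whose expected profit is within $\varepsilon$ of the maximum.

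**Theorem 3.**

1. *Every set that is complete for the priors with positive $C^\infty$ densities is dense in $\Lambda$.*
2. *There are $C_1,C_2>0$, depending only on $X$, $\tau$, and $c$, such that for all small $\varepsilon>0$,*
$$C_1\varepsilon^{-1/2}\le\log N(\varepsilon)\le C_2\varepsilon^{-1/2}.$$
*The lower bound holds even if only priors with positive $C^\infty$ densities must be served.*

The order $\varepsilon^{-1/2}$ is that of the metric entropy of $\Lambda$. Up to the constant in the exponent, no refinement does better than approximating every schedule.

**The two assumptions.** Let $\lambda_s(x)=\underline x+s(x-\underline x)$, so that $a_{\lambda_s}\le s$.

Suppose $c$ is not convex. By continuity, there are $s_1,s_2\in[0,1]$ and $0<s<\bar s=(s_1+s_2)/2$ such that $\bar c=(c(s_1)+c(s_2))/2<c(s)$. At type $y$, the average profit of $\lambda_{s_1}$ and $\lambda_{s_2}$ exceeds the profit of $\lambda_s$ by at least

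$$(\bar s-s)(y-\underline x)+c(a_{\lambda_s}(y))-\bar c.$$

This is positive if $y-\underline x>(c(1)-c(0))/(\bar s-s)$. For the remaining types, $a_{\lambda_s}(y)\ge q_0^{\lambda_s}(y,\bar x)\to s$ uniformly as $\bar x\to\infty$. Thus, for large $\bar x$, the schedule $\lambda_s$ is optimal for no prior.

Suppose instead that $\underline x=\tau=0$ and $c$ is linear. For $s\le1/2$ we have $a_{\lambda_s}(y)=s(1-y/\bar x)$, so profit is linear in $s$. Hence $\lambda_{1/4}$ is never uniquely optimal.

### 2.2 Proofs

Fix $\lambda\in\Lambda$ and write $a=a_\lambda$ and $q_\theta=q_\theta^\lambda$. Since $\lambda$ is 1-Lipschitz,

$$q_1\le\bar\beta:=\frac{\bar x-\underline x}{\bar x+\tau}<1.$$

For $y<x$, define the *slack*

$$e^\lambda(y,x,\theta)=w_\theta(y,x)\,\big(a(y)-q_\theta(y,x)\big)\ge0.$$

If it vanishes, we call $(y,x,\theta)$ a *link* of $\lambda$ from $y$ to $x$ of *kind* $\theta$. Types below $u$ link only to types at most $u$. Finally, let

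$$\psi(s)=\max_{x\in X}\,(\lambda(x)-sx),$$

and let $M(s)$ be the set of maximizers. Note that $s<s'$ implies $\max M(s')\le\min M(s)$.

The first lemma describes the links. Its ingredients are largely known. The relation between audits and marginal revenue is due to Chander and Wilde (1998). KP use the correspondence of binding constraints, and their Lemma 2 gives the single switch between kinds. We prove the precise version that we need.

**Lemma 1.** *Let $u<v$.*

*(a) We have $a(u)=\lambda'(u+)$, and $a$ is a decreasing homeomorphism from $(u,v)$ onto $(0,\lambda'(u+))$.*

*(b) A type $y\in(u,v)$ links exactly to the types in $M(a(y))\subseteq(y,v]$. The equation $U(y)=a(y)(y+\tau)$ has a unique solution $y^\circ\in(u,v)$. The links from $y$ are of kind 0 if $y<y^\circ$, of kind 1 if $y>y^\circ$, and of both kinds if $y=y^\circ$.*

*(c) Type $u$ links to $x$ if and only if $\lambda$ is affine on $[u,x]$. Such a link is of kind 0, and it implies $x\le v$ and $a(u)<1$.*

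*(d) Every $x\in(u,v)$ receives a link from $[u,x)$. Type $v$ receives a link if and only if $\lambda'(v-)>0$.*

*Proof.* Put $\phi_0(y,s)=(1-s)y$, $\phi_1(y,s)=\lambda(y)+s\tau$, and $\phi=\min\{\phi_0,\phi_1\}$. Let $s\in(0,1)$ and $y\in(u,v]$. Since $U(y)>0$ and $\underline x+\tau>0$,

$$\lambda(x)-sx<\phi(y,s)\qquad\text{for all }x\le y. \tag{1}$$

For $x>y$, the differences $q_\theta(y,x)-s$ and $\lambda(x)-sx-\phi_\theta(y,s)$ have the same sign.

Let $y\in(u,v)$. Both quotients $q_\theta(y,x)$ are below 1 and have nonpositive limits as $x\downarrow y$, while $q_1(y,v)>0$. So the supremum defining $a(y)$ is attained and lies in $(0,1)$. It follows that

$$a(y)=s\iff\psi(s)=\phi(y,s). \tag{2}$$

In that case, $(y,x,\theta)$ is a link exactly when $x\in M(s)$ and $\phi_\theta(y,s)=\phi(y,s)$. Also $M(s)\subseteq(y,v]$, by (1) and $s>0$.

Since $\phi(\cdot,s)$ increases strictly on $[u,v]$, the function $a$ decreases strictly on $(u,v)$. Its values are supergradients of $\lambda$ at points above $u$, so they lie in $(0,\lambda'(u+))$. For each $s$ in this interval, $\phi(u,s)\le(1-s)u<\psi(s)<\phi(v,s)$, where the last inequality uses (1). By (2), $a$ takes the value $s$. Thus $a$ is the homeomorphism claimed in (a).

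At $s=a(y)$, the difference $\phi_0-\phi_1$ has the sign of $U(y)/(y+\tau)-a(y)$. The first term increases from 0, because $U$ is convex with $U(u)=0$. The function $a$ decreases strictly to 0. This proves (b).

By concavity, $q_0(u,x)$ has supremum $\lambda'(u+)$, attained exactly when $\lambda$ is affine on $[u,x]$. Also $q_1(u,x)\le\bar\beta\lambda'(u+)$. This gives $a(u)=\lambda'(u+)$ and (c).

For (d), let $x\in(u,v]$ with $s=\lambda'(x-)>0$, so that $x\in M(s)$. If $s<\lambda'(u+)$, apply (a) and (b). Otherwise, apply (c). Conversely, a link from $y$ to $v$ implies $\lambda'(v-)\ge a(y)>0$. ∎

We build priors along sequences of links. Let $k(y)=c'(a(y)+)$ if $a(y)<1$, and $k(y)=c'(1-)$ otherwise. A *chain* is a sequence of links $(y_n,y_{n+1},\theta_n)$, indexed by an interval of integers, with the following properties:

- $k_n=k(y_n)\in(0,\infty)$ for each link;
- either the chain has a first type, which is at most $u$, or $u<v$ and $y_n\downarrow u$ as $n\to-\infty$;
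- either the chain has a last type, which is at least $v$, or $u<v$ and $y_n\uparrow v$ as $n\to\infty$.

For $u<v$, let $\mathcal L$ be the set of links starting in $[u,v)$. Every link in $\mathcal L$ belongs to a chain. Indeed, Lemma 1 lets us extend it upward until we reach $v$ and downward until we reach $u$. An infinite extension cannot converge to a point $z\in(u,v)$, since $y_{n+1}\in M(a(y_n))$ would give $z\in M(a(z))$.

Given a chain, write $w_n=w_{\theta_n}(y_n,y_{n+1})$. Define positive multipliers $\mu_n$ and weights $f_n$, up to a common factor, by requiring for each link $n$ that

$$f_n=\frac{\mu_nw_n}{k_n},\qquad \mu_{n-1}=f_n+\theta_n\mu_n. \tag{3}$$

If $y_n$ is the last type, put $f_n=\mu_{n-1}$. Intuitively, these weights balance the cost of auditing each type against the revenue that the audit secures from the next.

**Lemma 2.** *The weights are summable, and every $\lambda^*\in\Lambda$ satisfies*

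$$\sum_n f_n\big(\Pi_\lambda(y_n)-\Pi_{\lambda^*}(y_n)\big)\ \ge\ \sum_n\mu_n\,e^{\lambda^*}(y_n,y_{n+1},\theta_n). \tag{4}$$

*Proof.* Suppose there is no first type. As $n\to-\infty$, eventually $\theta_n=0$, while $w_n\to0$ and $k_n$ stays bounded away from 0. Thus $f_n=\mu_{n-1}=\mu_nw_n/k_n$ tends to 0 at least geometrically.

Suppose there is no last type. For large $n$ we have $\theta_n=1$, so the weights $f_n=\mu_{n-1}-\mu_n$ are summable. Moreover $\mu_n=k_nf_n/w_n\to0$, since $k_n$ is nonincreasing and $w_n\ge\underline x+\tau$.

Let $\delta_n=\lambda^*(y_n)-\lambda(y_n)$ and $\Delta_n=a_{\lambda^*}(y_n)-a(y_n)$. The slack of $\lambda^*$ on link $n$ is $e_n=w_n\Delta_n+\theta_n\delta_n-\delta_{n+1}$. Convexity of $c$ and (3) give

$$f_n\big(\Pi_\lambda(y_n)-\Pi_{\lambda^*}(y_n)\big)\ge f_n(k_n\Delta_n-\delta_n)=\mu_ne_n+\mu_n\delta_{n+1}-\mu_{n-1}\delta_n.$$

At a last type, $a(y_n)=0$, so the left side is at least $-\mu_{n-1}\delta_n$. Now sum over $n$. The terms in $\delta$ telescope. At a first type, $\lambda(y_n)=y_n$, so the remaining term $-\mu_{n-1}\delta_n$ is nonnegative. At an infinite end, the remaining term vanishes because $\mu_n\to0$. ∎

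Call the normalized weights the *chain prior*. By (4), $\lambda$ is optimal for it, and any other optimal schedule has all the links of the chain. The next lemma shows that links determine a schedule. Links of kind 0 fix the rent only up to a factor, and the switch of kinds at $y^\circ$ fixes that factor.

**Lemma 3.** *Let $u<v$ and $\lambda^*\in\Lambda$. If a dense subset of $\mathcal L$ consists of links of $\lambda^*$, then $\lambda^*=\lambda$.*

*Proof.* The slack $e^{\lambda^*}$ is nonnegative and lower semicontinuous, so it vanishes on all of $\mathcal L$. Let $(y,x,\theta)\in\mathcal L$, where $x\in(u,v)$ and both schedules are differentiable at $x$. Each slack has an interior minimum at $x$ in its second argument. Hence

$$\lambda'(x)=q^\lambda_\theta(y,x),\qquad (\lambda^*)'(x)=q^{\lambda^*}_\theta(y,x). \tag{5}$$

Let $x^\circ=\min M(a(y^\circ))$ and $U^*=\mathrm{id}-\lambda^*$. Each $x\in(u,x^\circ)$ receives a link from some $y<y^\circ$, which is of kind 0. For this link, (5) reads $U(x)=(x-y)U'(x)$ and $U^*(x)=(x-y)(U^*)'(x)$. The locally Lipschitz function $U^*/U$ therefore has derivative zero almost everywhere on $(u,x^\circ)$. So $U^*=tU$ on $[u,x^\circ]$ for a constant $t$.

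The pair $(y^\circ,x^\circ)$ is linked by both kinds. The equation $q_0=q_1$ at this pair is equivalent to

$$\frac{U(x^\circ)}{x^\circ-y^\circ}-\frac{U(x^\circ)-U(y^\circ)}{x^\circ+\tau}=\frac{y^\circ+\tau}{x^\circ+\tau}.$$

The same equation holds for $U^*$, and its right side is positive. Thus $t=1$. Since $U^*$ is nonnegative and nondecreasing, it also vanishes below $u$. Hence $\delta=\lambda^*-\lambda$ vanishes on $[\underline x,x^\circ]$.

Let $z\in[x^\circ,v]$ be maximal such that $\delta=0$ on $[\underline x,z]$. Suppose $z<v$, and let $z'=\min M(a(z))>z$. By monotonicity of $M$, each $x\in(z,z')$ receives a link of kind 1 from a type in $[y^\circ,z]$. By (5), $(x+\tau)\delta'(x)=\delta(x)$ almost everywhere on $(z,z')$. So $\delta(x)/(x+\tau)$ is constant on $[z,z']$, and hence zero. This contradicts maximality, so $z=v$.

Since all links in $\mathcal L$ stay in $[u,v]$, we now have $a_{\lambda^*}=a$ on $(u,v)$. For $x\ge v$ and $y\in(u,v)$, therefore,

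$$\lambda(v)\le\lambda^*(x)\le\lambda(y)+a(y)(x+\tau).$$

Letting $y\uparrow v$ gives $\lambda^*(x)=\lambda(v)=\lambda(x)$. ∎

For $\lambda\in\Lambda_{\rm sm}$ we have $u=\underline x$ and $v=\bar x$. Type $\underline x$ has no link, and each interior type $y$ links only to

$$T(y)=(\lambda')^{-1}(a(y)).$$

The map $T$ is an increasing homeomorphism of $(\underline x,\bar x)$. Write $\theta(y)=\mathbf 1_{\{y>y^\circ\}}$ and $w(y)=w_{\theta(y)}(y,Ty)$.

**Lemma 4.** *Let $\lambda\in\Lambda_{\rm sm}$. For interior $y\ne y^\circ$,*

$$a'(y)=-\frac{\gamma(y)}{w(y)},\qquad\text{where}\quad \gamma(y)=\begin{cases}1-a(y),&y<y^\circ,\\ \lambda'(y),&y>y^\circ.\end{cases}$$

*Both $T$ and $T^{-1}$ preserve Lebesgue null sets if and only if $\lambda'$ is absolutely continuous and $\lambda''<0$ almost everywhere.*

*Proof.* On $(0,\lambda'(\underline x+))$, the function $\psi$ is continuously differentiable, with $\psi'(a(y))=-Ty$. By (2), the inverse of $a$ is $\psi(s)/(1-s)$ for $s\ge a(y^\circ)$, and $\lambda^{-1}(\psi(s)-s\tau)$ for $s\le a(y^\circ)$. Differentiating gives the formula and shows that $a$ is locally bi-Lipschitz.

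Hence $T$ and $T^{-1}$ preserve null sets exactly when $\lambda'$ and its inverse do. Two classical facts finish the proof. A continuous strictly monotone function preserves null sets if and only if it is absolutely continuous (Banach–Zarecki). Its inverse is absolutely continuous if and only if its own derivative is nonzero almost everywhere (Zarecki). ∎

We turn to necessary conditions. First, lowering revenue has a bounded marginal cost.

**Lemma 5.** *There are $C,\varepsilon_0>0$ such that, for all $\lambda\in\Lambda$, every Borel $R$ with $\lambda-\varepsilon_0\le R\le\lambda$ is admissible and satisfies $\Pi_R\ge\Pi_\lambda-C(\lambda-R)$.*

*Proof.* Take $\varepsilon_0=(1-\bar\beta)(\underline x+\tau)/2$, which ensures admissibility. Fix $y$, and put $b=\min\{a(y),\bar\beta\}$ and $t=(\lambda(y)-R(y))/(\underline x+\tau)$. Then $q_0^R(y,\cdot)\le a(y)$ and $q_1^R(y,\cdot)\le b+t$. Thus $c(a_R(y))-c(a(y))\le c(b+t)-c(b)$. The claim follows because $c$ is Lipschitz on $[0,(1+\bar\beta)/2]$. ∎

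Now let $\lambda$ be optimal for $F$. Let $h$ be a bounded Borel function such that $\lambda+\varepsilon h$ is admissible for small $\varepsilon>0$. The profit $\Pi_{\lambda+\varepsilon h}(y)$ is concave in $\varepsilon$. Its difference quotients at 0 therefore increase, as $\varepsilon\downarrow0$, to a limit $G_h(y)\le\infty$ that is bounded below uniformly in $y$. Monotone convergence gives

$$\int G_h\,dF\le0. \tag{6}$$

If $h\le0$, then Lemma 5 gives $G_h\ge-C|h|$.

**Lemma 6.** *Let $\lambda$ be optimal for a prior $F$ with full support. Then (B) and (T) hold. Moreover, $F$ has an atom at $u$ if $u>\underline x$, and an atom at $v$ if $v<\bar x$.*

*Proof.* Suppose $v<\bar x$. Take $z\in(v,\bar x)$ and $h=\mathbf 1_{[z,\bar x]}$. A type below $v$ has no link into the compact set $[z,\bar x]$, so its audit probability is unchanged for small $\varepsilon$. Types in $[z,\bar x]$ remain unaudited. For small $\varepsilon$, a given type in $(v,z)$ is audited with probability $\varepsilon/(z+\tau)$, and type $v$ with probability at most $\varepsilon/(z-v)$. By (6),

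$$F([z,\bar x])\le c'(0+)\left(\frac{F((v,z))}{z+\tau}+\frac{F(\{v\})}{z-v}\right).$$

Letting $z\downarrow v$ shows that $c'(0+)>0$ and $F(\{v\})>0$. If $u=v$, this proves (T).

If $u<v$ and $\lambda'(v-)=0$, then no type below $v$ links into $[v,\bar x]$, by Lemma 1. For $h=\mathbf 1_{[v,\bar x]}$ we then get $G_h=h$, contradicting (6). So (T) holds in this case too.

Next suppose $u>\underline x$. Take $z\in(\underline x,u)$ with $u-z<c'(1-)$, take $\eta>0$, and let $h(x)=-(x-z)\mathbf 1_{[z,u+\eta)}(x)$. Fix $y\in[z,u)$. For $x\in(y,u+\eta)$ we have $q_0^{\lambda+\varepsilon h}(y,x)\le1-\varepsilon$. All other quotients from $y$ stay bounded away from 1 as $\varepsilon\downarrow0$. Hence $a_{\lambda+\varepsilon h}(y)\le1-\varepsilon$ for small $\varepsilon$, and $G_h(y)\ge c'(1-)-(u-z)$. By (6) and Lemma 5,

$$\big(c'(1-)-(u-z)\big)\,F([z,u))\le C(u+\eta-z)\,F([u,u+\eta)).$$

Thus $c'(1-)<\infty$, and letting $\eta\downarrow0$ gives $F(\{u\})>0$. If $u=v$, this proves (B).

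If $u<v$ and (B) fails, then $u$ has no link. Let $h(x)=-(x-u)\mathbf 1_{[u,u+\eta)}(x)$. For $x<u+\eta$ we have $q_0^{\lambda+\varepsilon h}(u,x)\le a(u)-\varepsilon$. The remaining quotients of kind 0 from $u$ are bounded away from $a(u)$ by compactness, and those of kind 1 are at most $\bar\beta a(u)$. So $G_h(u)\ge c'(a(u)-)>0$, while $G_h\ge-C\eta$ everywhere. For small $\eta$, the atom at $u$ contradicts (6). ∎

For atomless priors, (6) becomes an equation. It is the continuous counterpart of (3).

**Lemma 7.** *Let $\lambda$ be optimal for an atomless prior $F$ with full support. Then $\lambda\in\Lambda_{\rm sm}$. With $\kappa(y)=k(y)/w(y)$, every Borel set $A\subseteq(\underline x,\bar x]$ satisfies*

$$\int_A(1+\theta\kappa)\,dF=\int_{T^{-1}A}\kappa\,dF. \tag{7}$$

*Proof.* Lemma 6 gives $u=\underline x$ and $v=\bar x$. Since $a$ is injective, all but countably many types $y$ have the following properties: $y$ is interior and differs from $y^\circ$, the set $M(a(y))$ is a singleton $\{Ty\}$, and $c$ is differentiable at $a(y)$. We discard the exceptional types, which are $F$-null, and define $\theta$, $w$, and $\kappa$ using this map $T$.

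Let $h$ be continuous on $X$ and vanish near $\underline x$. Both $\lambda\pm\varepsilon h$ are admissible for small $\varepsilon$. Fix $y$. For $x$ near $y$ and small $|\varepsilon|$, the quotients $q_\theta^{\lambda+\varepsilon h}(y,x)$ are below $a(y)/2$. So $a_{\lambda+\varepsilon h}(y)$ is a maximum over a compact set, with a unique maximizer at $\varepsilon=0$. The envelope theorem gives

$$G_{\pm h}=\pm\big((1+\theta\kappa)h-\kappa\cdot(h\circ T)\big).$$

Both functions are bounded below, and hence bounded. By (6), they integrate to zero. Also $\theta\kappa\le k(y^\circ)/(\underline x+\tau)$. The two sides of (7) are therefore locally finite measures on $(\underline x,\bar x]$ that agree on continuous functions with compact support. This proves (7).

Suppose $\lambda$ has a kink at an interior point $x$, or $x=\bar x$ and $\lambda'(\bar x-)>0$. By Lemma 1, an interval of types links only to $x$. For $A=\{x\}$, the right side of (7) is then positive and the left side is zero, a contradiction.

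Suppose $\lambda$ is affine on a nonempty open interval $A$. At most one interior type links into $A$. The right side of (7) is then zero and the left side is positive, again a contradiction. ∎

*Proof of Theorem 1.* Necessity in claims 2 and 3 is given by Lemmata 6 and 7. For claim 4, equation (7) shows that $A$ is Lebesgue null if and only if $T^{-1}A$ is, and Lemma 4 applies. It remains to construct the priors.

*Claim 1.* If $u=v$, take the point mass at $u$. The largest possible profit is $u-c(0)$. Attaining it requires $\lambda^*(u)=u$ and $a_{\lambda^*}(u)=0$, which forces $\lambda^*=\lambda$.

If $u<v$, choose a countable dense subset of $\mathcal L$ and a chain through each of its links. Mix the chain priors with positive weights. By Lemma 2, $\lambda$ is optimal for each component. Any schedule that is optimal for the mixture is then optimal for each component, so it has all the chosen links. By Lemma 3, it equals $\lambda$.

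*Claim 2.* The prior just constructed has support $[u,v]$. Mixing in further chain priors preserves unique optimality. It therefore suffices to find a chain through each $z\notin[u,v]$, and to mix over a countable dense set of such $z$.

For $z<u$, start with the link $(z,u,0)$, which has $k(z)<\infty$ by (B). If $u=v$, this link is a chain. Otherwise, $u$ has a link by (B) and Lemma 1(c), and we continue upward.

For $z>v$, end with the link $(v,z,1)$, which has $k(v)>0$ by (T). If $u=v$, this link is a chain. Otherwise, $v$ receives a link by (T) and Lemma 1(d), and we continue downward.

*Claims 3 and 4.* Let $\lambda\in\Lambda_{\rm sm}$. For interior $z$, the orbit $(T^nz)_{n\in\mathbb Z}$ with kinds $\theta(T^nz)$ is a chain. Its chain prior $F_z$ has positive weights, which are Borel in $z$ by (3). Put

$$F=\frac1{\bar x-\underline x}\int_X F_z\,dz.$$

Then $F(A)=0$ if and only if $T^nA$ is Lebesgue null for every $n\in\mathbb Z$. So $F$ is atomless and has full support. Under the conditions of claim 4, Lemma 4 shows that $F$ is equivalent to Lebesgue measure.

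The schedule $\lambda$ is optimal for every $F_z$, and hence for $F$. Any schedule that is optimal for $F$ is thus optimal for almost every $F_z$. It therefore has the link $(z,Tz,\theta(z))$ for almost every $z$. These links are dense in $\mathcal L$, since the two links from $y^\circ$ are limits from the left and the right. Lemma 3 gives uniqueness. ∎

*Proof of Theorem 2.* By Theorem 1, $\lambda\in\Lambda_{\rm sm}$ and $\lambda'$ is absolutely continuous. Let $S=T^{-1}=a^{-1}\circ\lambda'$ and $x^\circ=Ty^\circ$. By Lemma 4, $S'(x)=-\lambda''(x)w(Sx)/\gamma(Sx)$ almost everywhere. Apply (7) to an interval and differentiate in its upper endpoint. This gives, almost everywhere,

$$-\lambda''(x)=\gamma(Sx)\left(\frac1k+\frac{\theta(x)}{Tx+\tau}\right)\frac{f(x)}{f(Sx)}. \tag{8}$$

The right side is continuous away from $y^\circ$ and $x^\circ$. Since $\lambda'$ is absolutely continuous, $\lambda$ is twice continuously differentiable away from these points, and (8) holds there.

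At $y^\circ$, the right side jumps by the factor $1+k/(x^\circ+\tau)$. At $x^\circ$, the term $\gamma(Sx)$ jumps from $1-a(y^\circ)$ to $\lambda'(y^\circ)$. These two numbers differ because

$$a(y^\circ)=\frac{U(y^\circ)}{y^\circ+\tau}<\frac{U(y^\circ)}{y^\circ-\underline x}\le U'(y^\circ)=1-\lambda'(y^\circ).$$

So $\lambda''$ has exactly two jumps, and the first gives the first formula for $k$. The formula for $\tau$ follows from Lemma 1(b) and $a(y^\circ)=\lambda'(x^\circ)$. For $x<y^\circ$ we have $\gamma(Sx)=1-\lambda'(x)$, so (8) reads $kU''(x)/U'(x)=f(x)/f(Sx)$. Letting $x\downarrow\underline x$ gives the second formula for $k$.

Thus $\lambda$ determines $\tau$ and $k$, and with them $T$, $S$, $\gamma$, and $\theta$. By (8), it determines the continuous function $\rho(x)=f(x)/f(Sx)$. Since $S^nx\downarrow\underline x$ for interior $x$,

$$f(x)=f(\underline x)\prod_{n\ge0}\rho(S^nx).$$

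The condition $\int f=1$ fixes $f(\underline x)$. ∎

*Proof of Theorem 3.* We begin with an approximation argument. Let $\lambda$ be optimal for $F$, with $u=\underline x$ and $v=\bar x$. Then $\Pi_\lambda$ is continuous by Lemma 1(a). Choose priors $F_j$ with positive $C^\infty$ densities converging weakly to $F$. Suppose $\lambda_j$ is within $\varepsilon\ge0$ of the optimum for $F_j$, and $\lambda_j\to\lambda^*$. Joint upper semicontinuity of profit gives

$$J_F(\lambda^*)\ge\limsup_jJ_{F_j}(\lambda_j)\ge\lim_jJ_{F_j}(\lambda)-\varepsilon=J_F(\lambda)-\varepsilon. \tag{9}$$

*Claim 1.* Let $\lambda\in\Lambda_{\rm sm}$, and choose $F$ for which it is uniquely optimal. By (9) with $\varepsilon=0$ and compactness of $\Lambda$, any sequence of optimal schedules for the $F_j$ converges to $\lambda$. Moreover, $\Lambda_{\rm sm}$ is dense in $\Lambda$. Indeed, the derivative of any schedule can be approximated in $L^1$ by continuous, strictly decreasing functions from $X$ to $[0,1]$ that vanish at $\bar x$.

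*Upper bound.* A class of uniformly bounded, uniformly Lipschitz concave functions on a compact interval has an $\eta$-net in the supremum norm of size $\exp(O(\eta^{-1/2}))$ (Bronshtein, 1976). Take such a net in $\Lambda$ and subtract $\eta$ from its members. For every $\lambda\in\Lambda$, one resulting function $R$ satisfies $\lambda-2\eta\le R\le\lambda$. Now apply Lemma 5 and (F1) with $\eta=\varepsilon/(2C)$.

*Lower bound.* We use a hypercube argument of the kind familiar from minimax statistics. We construct $2^n$ priors such that one schedule can serve only a few of them. By (F2), it suffices to consider sets of schedules.

Let $\ell=\bar x-\underline x$ and $\eta=\ell/(18n)$, and put $z_1=\underline x+2\ell/3$ and $z_2=\underline x+3\ell/4$. For $\sigma\in\{0,1\}^n$, define

$$x_i^\sigma=z_2+\frac{(i-1)\ell}{4n}+\sigma_i\eta,\qquad \lambda_\sigma(x)=\underline x+\frac23(x-\underline x)-\frac1{6n}\sum_{i=1}^n(x-x_i^\sigma)_+.$$

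This schedule has $u=\underline x$ and $v=\bar x$, and its successive slopes are $s_i=2/3-i/(6n)$ for $i=0,\dots,n$. Its rent satisfies $U(y)\le(y-\underline x)/2$, so $a(y^\circ)<1/2$.

We first identify some links of $\lambda_\sigma$. Type $\underline x$ links to every type in $(\underline x,z_2]$. Since $\lambda_\sigma\le z_1$, types in $[z_1,\bar x)$ have no links of kind 0. They therefore lie above $y^\circ$, have audit probability below $1/2$, and link to $\bar x$.

Put $t_i^\sigma=\psi_\sigma(s_i)/(1-s_i)$, where $\psi_\sigma$ is the function $\psi$ of $\lambda_\sigma$. By (2), each type in $(t_{i-1}^\sigma,t_i^\sigma)$ has audit probability in $(s_i,s_{i-1})$. Such a type lies below $z_1$ and has a link of kind 0 to $x_i^\sigma$. Since $U(x_i^\sigma)\ge\ell/4$,

$$t_i^\sigma-t_{i-1}^\sigma=\frac{U(x_i^\sigma)(s_{i-1}-s_i)}{(1-s_{i-1})(1-s_i)}\ge\frac{\ell}{6n}=3\eta.$$

Also $0\le\lambda_\sigma-\lambda_{\mathbf 0}\le\eta/6$, which gives $0\le t_i^\sigma-t_i^{\mathbf 0}\le\eta/2$. Hence the type

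$$y_i^\sigma=t_{i-1}^{\mathbf 0}+(2-\sigma_i)\eta$$

lies in $(t_{i-1}^\sigma,t_i^\sigma)$. So $\lambda_\sigma$ has chains through the types

$$(\underline x,z_1,\bar x)\qquad\text{and}\qquad(\underline x,y_i^\sigma,x_i^\sigma,\bar x),\quad i=1,\dots,n.$$

In each chain, normalize the multiplier of the second link to 1. The first two types have audit probability at least $\ell/(6(\bar x+\tau))$, so (3) bounds their weights. The weights of the remaining types sum to 1. Each chain thus has total weight at most a constant $K$ that is independent of $n$ and $\sigma$.

Let $F_\sigma$ put weight $1/2$ on the first chain prior and $1/(2n)$ on each of the others. Say that $\lambda^*\in\Lambda$ *serves* $\sigma$ if it is within $\varepsilon$ of the optimum for $F_\sigma$. Write $e^*$, $a^*$, and $U^*$ for its slack, audit probability, and rent. If $\lambda^*$ serves $\sigma$, then (4) gives

$$e^*(z_1,\bar x,1)\le2K\varepsilon,\qquad \sum_{i=1}^ne^*(y_i^\sigma,x_i^\sigma,0)\le2Kn\varepsilon. \tag{10}$$

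Since $q_1^{\lambda^*}(z_1,\bar x)\le1/3$, the first inequality gives $a^*(z_1)\le1/2$ for small $\varepsilon$. For all $y<x$,

$$0\le e^*(y,x,0)=U^*(x)-(1-a^*(y))(x-y). \tag{11}$$

Taking $(y,x)=(z_1,z_2)$ yields $U^*(z_2)\ge\ell/24$.

Suppose $\lambda^*$ serves both $\sigma$ and $\sigma'$, and consider a coordinate $i$ where they differ. The two corresponding links are $(y,x,0)$ and $(y',x',0)$, with $y<y'<x'<x$ and $y'-y=x-x'=\eta$. Use (11) at $(y,x')$ and $(y',x)$ to bound $1-a^*(y)$ and $1-a^*(y')$. This gives

$$e^*(y,x,0)\ge U^*(x)-U^*(x')\frac{x-y}{x'-y},\qquad e^*(y',x',0)\ge U^*(x')-U^*(x)\frac{x'-y'}{x-y'}.$$

Multiply the second inequality by $(x-y')/(x'-y')$, which is at most 2 because $x'-y'\ge\ell/12>\eta$. Adding the first, we obtain

$$e^*(y,x,0)+2e^*(y',x',0)\ge\frac{U^*(x')\,\eta^2}{(x'-y')(x'-y)}\ge\frac{\eta^2}{24\ell}.$$

By (10), $\sigma$ and $\sigma'$ therefore differ in at most $K'n^3\varepsilon$ coordinates, for a constant $K'$.

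Choose $n=\lfloor(4K'\varepsilon)^{-1/2}\rfloor$. The vectors served by one schedule then lie in a Hamming ball of radius $n/4$. By Hoeffding's inequality, such a ball contains at most a fraction $e^{-n/8}$ of $\{0,1\}^n$. Thus $N(\varepsilon)\ge e^{n/8}$.

Finally, suppose a finite set of schedules is within $\varepsilon$ of the optimum for all positive $C^\infty$ densities. Apply (9) to $F_\sigma$ along a subsequence on which the same member of the set is used. That member serves $\sigma$, so the same lower bound holds. ∎
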